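\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}

\title{Minimax analysis of deep neural networks for overlapping lag windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks for time series are trained on lag windows that overlap almost completely. When the window length $d$ grows with the sample size $n$, mixing arguments count only $n/d$ of these windows, whereas the rate stated by Ma and Safikhani for infinite-order auto-regressions counts all of them. We determine the actual cost of the overlap for a $\beta$-smooth function of $k\ge2$ unknown linear filters of length $d$. For a stationary Gaussian input with spectral density bounded away from zero and infinity, the minimax prediction error is, up to logarithmic factors,
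\[
n^{-\frac{2\beta}{2\beta+k}}+\frac dn+\Big(\frac dn\Big)^{\frac{2\beta}{k-1}}
\]
for all $\beta>0$ and $k\le d\le n$. It is attained by least squares over a smoothness-constrained class of deep ReLU networks. The last term is absent for independent windows, so temporal dependence can cost a power of $n$ even if the input is white noise. We also show that sparsity alone does not control the overlap: the infinite-order bound of Ma and Safikhani fails as stated.
\end{abstract}

\section{Introduction}

To fit a feed-forward network to a time series $(U_t)$, one cuts the series into windows $\X_t=(U_{t-1},\dots,U_{t-d})$ and uses each window as a training input. Long memory calls for a large $d$. But consecutive windows share all but one of their entries, so they are strongly dependent even if the series is not. This paper asks how much $n$ such windows are worth.

For independent inputs, deep networks attain nearly optimal rates when the regression function is a composition of simple functions \cite{BK,SH}. Ma and Safikhani \cite{MS} carried the result of \cite{SH} over to exponentially $\alpha$-mixing inputs of fixed dimension, at a logarithmic cost. Later work added adaptation and lower bounds \cite{KFK,KW} and allowed slower mixing \cite{DM}. The constants in such results depend on the mixing rate of the input vectors, and windows of length $d$ need at least $d$ steps to mix. The blocking method \cite{Yu}, which is also used for sliding windows (see \cite{JWYZ}), therefore retains only $n/d$ observations. With martingale noise this loss can be confined to the comparison of empirical and population norms \cite{ZT}, but it is not negligible there when $d$ is a power of $n$. For linear long-context models, Y\"uksel, Even and Flammarion \cite{YEF} recover the independent-data rate. For networks, Theorem~2 of \cite{MS} asserts that a polynomially growing $d$ still costs only logarithmic factors.

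We settle the question for a model that joins the two settings of \cite{MS}: a smooth function applied to the outputs of $k$ long linear filters. Theorems~\ref{th1} and~\ref{th2} give its minimax rate up to logarithmic factors. The rate is the one for independent windows plus a new term $(d/n)^{2\beta/(k-1)}$. This term is the error of noiseless interpolation in $\R^k$ from $(n/d)^{k/(k-1)}$ points, a count that is neither $n$ nor $n/d$. Theorem~\ref{th3} is a counterexample to Theorem~2 of \cite{MS}.

The exponent has a geometric origin. The output of slow filters traces a curve of length about $n/d$, and such a curve fills the unit cube only down to the scale $(d/n)^{1/(k-1)}$. A gain from observing a continuous path is familiar in density estimation for a given process \cite{CL,BB}. The difficulty here is that the filters are learned. We must show that none of the exponentially many possible filters produces a path with substantially larger holes.

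\textit{Notation}. We write $|\cdot|$ for the Euclidean norm or the cardinality, and $\preceq$ for the semidefinite order. The $L^2$ norm under the stationary law is $\|\cdot\|$. The empirical norm and inner product over $t=1,\dots,n$ are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$. The positive constants $c,C$ depend only on the fixed parameters $k,\beta,K,\kappa,\sigma$ (and on $\alpha$ where it appears), never on $n$ or $d$. The symbol $\Lambda$ stands for a factor $C(\log n)^C$. All three may change from line to line. Throughout, $n$ exceeds a sufficiently large constant.

\section{Setup}

Section~\ref{sec:nn} collects two facts about networks, and Section~\ref{sec:model} defines the regression problem.

\subsection{Background on sparse ReLU networks}\label{sec:nn}

As in \cite{MS,SH}, let $\mathcal F(L,\mathbf p,s,F)$ be the set of ReLU networks with $L$ hidden layers and width vector $\mathbf p$ whose weights and shifts lie in $[-1,1]$, with at most $s$ of them non-zero, and whose output is bounded by $F$. Let $\mathcal C_k^\beta(D,K)$ be the ball of radius $K$ of $\beta$-H\"older functions on $D\subset\R^k$, as defined in \cite{SH}. We use the following results.

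\begin{itemize}
\item[(N1)] \cite[Theorem 5]{SH}. If $g\in\mathcal C_k^\beta([0,1]^k,K_1)$ and $C(K_1+1)\le N\le n$, there is such a network of depth $O(\log n)$, width $O(N)$ and sparsity $O(N\log n)$ within $C(K_1+1)N^{-\beta/k}$ of $g$ on $[0,1]^k$.
\item[(N2)] \cite[Lemma 5]{SH}. With $V=\prod_l(p_l+1)$, the logarithm of the $\delta$-covering number of $\mathcal F(L,\mathbf p,s,\infty)$ in the supremum norm on the unit cube is at most $(s+1)\log(2\delta^{-1}(L+1)V^2)$.
\end{itemize}

Multiplying the norms of the weight matrices shows that each of these networks is $V$-Lipschitz.

\subsection{Model}\label{sec:model}

Fix $k\ge2$ and $\beta,K>0$, and let $k\le d\le n$. We observe $(\X_t,Y_t)$ for $t=1,\dots,n$, where
\begin{equation}\label{model}
\X_t=(U_{t-1},\dots,U_{t-d}),\qquad Y_t=f_0(U_{t-1},U_{t-2},\dots)+\epsilon_t ,
\end{equation}
and $f_0$ is square integrable. Let $\mathcal W$ be the set of $k\times d$ matrices with orthonormal rows. The class of interest is
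\[
\mathcal M=\{x\mapsto g(Wx):\ W\in\mathcal W,\ g\in\mathcal C_k^\beta(\R^k,K)\}.
\]
Both the filters $W$ and the link $g$ are unknown. Orthonormality is only a normalization, since a bounded $k\times k$ factor can be absorbed into $g$ by enlarging $K$.

\section{Main result}

We use the prediction error of \cite{MS}, namely $R(\widehat f_n,f_0)=\E\|\widehat f_n-f_0\|^2$, in which the test input is independent of the training data. For an estimator with values in a given class, $\Delta_n(\widehat f_n,f_0)$ is the expected difference between its empirical risk $n^{-1}\sum_t(Y_t-\widehat f_n(\X_t))^2$ and the infimum of that risk over the class. It vanishes for least squares.

\begin{assumption}\label{a1}
The process $(U_t)_{t\in\mathbb Z}$ is centered, stationary and Gaussian, with $\E U_0U_j=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\mathrm ij\omega}\gamma(\omega)\,d\omega$ and $\kappa^{-1}\le\gamma\le\kappa$.
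\end{assumption}

\begin{assumption}\label{a2}
For all $t$ and all real $\lambda$, $\E[e^{\lambda\epsilon_t}\mid (U_j,\epsilon_j)_{j<t}]\le e^{\sigma^2\lambda^2/2}$.
\end{assumption}

Assumption~\ref{a1} imposes no mixing rate. It implies
\begin{equation}\label{var}
\kappa^{-1}|a|^2\le\mathrm{Var}\Big(\sum_ja_jU_j\Big)\le\kappa|a|^2 .
\end{equation}
Assumption~\ref{a2} allows the noise to enter future inputs. Put
\[
\phi_n=n^{-\frac{2\beta}{2\beta+k}},\qquad
\psi_{n,d}=\phi_n+\frac dn+\Big(\frac dn\Big)^{\frac{2\beta}{k-1}} .
\]

We now define the networks. Let $T=\log n$, and let $\mathcal G_n$ consist of the functions in $\mathcal C_k^\beta(\R^k,K')$ that vanish outside $[-T,T]^k$. The constant $K'$ is chosen so that, after multiplication by a smooth cutoff, every $g\in\mathcal C_k^\beta(\R^k,K)$ agrees on $[-T/2,T/2]^k$ with a member of $\mathcal G_n$. Let $\mathrm{cl}(y)$ be the vector with coordinates $(y_i+T)/(2T)$ clipped to $[0,1]$; this map is one ReLU layer. Take $N=\lceil n\phi_n\rceil$, $L\asymp\log n$, widths of order $N$ and $s\asymp N\log n$, with the constants from (N1). Set $\rho_n=\phi_n^{1/2}(\log n)^{\beta+1}$ and
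\[
\mathcal N_n=\Big\{x\mapsto h(\mathrm{cl}(Wx)):\ W\in\mathcal W,\ h\in\mathcal F(L,\mathbf p,s,\infty),\ \|h\circ\mathrm{cl}-g\|_\infty\le\rho_n\text{ for some }g\in\mathcal G_n\Big\}.
\]
Thus a dense filter layer is followed by a sparse deep network, which is required to stay near the H\"older ball.

\begin{theorem}\label{th1}
Consider model \eqref{model} under Assumptions~\ref{a1} and~\ref{a2}. Every estimator with values in $\mathcal N_n$ satisfies
\[
R(\widehat f_n,f_0)\le C\inf_{f\in\mathcal M}\|f-f_0\|^2+C\Delta_n(\widehat f_n,f_0)+C(\log n)^C\,\psi_{n,d}.
\]
\end{theorem}

\begin{theorem}\label{th2}
Let $(U_t)$ be any process satisfying Assumption~\ref{a1}, and let the $\epsilon_t$ be i.i.d.\ $N(0,\sigma^2)$ and independent of it. Then
\[
\inf_{\widehat f_n}\ \sup_{f_0\in\mathcal M}R(\widehat f_n,f_0)\ge c\,\psi_{n,d},
\]
where the infimum runs over all estimators.
\end{theorem}

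If the windows are replaced by $n$ independent copies of $\X_1$, the minimax rate is $\phi_n+d/n$ up to logarithmic factors (see the end of Section~\ref{sec:lower}). Hence, for $d\asymp n^a$ with $0<a<1$, the overlap changes the exponent of the minimax rate if and only if
\[
2\beta<k-1\qquad\text{and}\qquad a>\frac{2\beta+1}{2\beta+k}.
\]
For example, take a Lipschitz link, five filters and $d=n^{3/4}$. Independent windows give $n^{-1/4}$, and overlapping windows give $n^{-1/8}$. Keeping only disjoint windows would leave fewer observations than filter coefficients.

\begin{remark}
The proof of Theorem~\ref{th1} rests on two facts. First, the output of filters of length $d$ typically leaves a cube of side $r$ after about $rd$ steps or fewer. Second, the part of a filter that creates dependence over $\tau$ steps occupies only about $d/\tau$ of $d$ frequency cells, and so has only that many degrees of freedom. We average out the frequency cells in an order adapted to the filters until about $1/r$ cells remain, and then use the first fact. The separate treatment of noise and design follows \cite{ZT}.
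\end{remark}

\subsection{Time series model examples}

Assumption~\ref{a1} covers the AR($\infty$) process $U_t=\sum_{i\ge1}a_iU_{t-i}+\xi_t$ with Gaussian innovations whenever $\sum_i|a_i|<\infty$ and $1-\sum_ia_iz^i$ has no zero in the closed unit disc. Theorem~\ref{th1} also covers links of infinitely long filters. If each filter $w$ satisfies the decay condition $\sum_i(1+i)^\alpha|w_i|\le C$ of \cite{MS}, then truncation and \eqref{var} bound the first term by $Cd^{-2\alpha\min(\beta,1)}$, after enlarging $K$.

Theorem~2 of \cite{MS} concerns $Y_t=U_t$ for a bounded, exponentially $\alpha$-mixing AR($\infty$) series whose coefficients satisfy this decay condition. It takes $d\asymp n^{1/(\alpha+1)}$, $L\ge4$, widths at least of order $d$ and $s\asymp Ld$. It states that every estimator in $\mathcal F(L,\mathbf p,s,F)$ has $R\le C\Delta_n+C(d/n)L\log^5n$. Bounded white noise satisfies its hypotheses for every $\alpha$, and violates its conclusion by a power of $n$.

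\begin{theorem}\label{th3}
Let the $U_t$ be i.i.d.\ uniform on $[-1,1]$ and let $Y_t=U_t$, so that $f_0=0$. Let $\alpha>0$ and $d=\lceil n^{1/(\alpha+1)}\rceil$. For suitable $L\asymp\log n$, widths of order $d$ and $s\asymp Ld$, there is an estimator with values in $\mathcal F(L,\mathbf p,s,1)$ such that
\[
\Delta_n(\widehat f_n,f_0)\le C\,\frac{d\log^3n}{n}
\qquad\text{and}\qquad
R(\widehat f_n,f_0)\ge c\min\Big(1,\frac{d^2}{n}\Big).
\]
\end{theorem}

\begin{remark}
The proof in \cite{MS} applies an oracle inequality whose constants depend on the mixing rate of the windows, and that rate deteriorates with $d$. Assuming a rate uniform in $d$ does not help, because $\X_t$ and $\X_{t+d-1}$ share an entry. Theorem~\ref{th3} does not affect the fixed-dimensional Theorem~1 of \cite{MS}.
\end{remark}

\section{Conclusion}

For smooth functions of long linear filters, the overlap of lag windows adds the single term $(d/n)^{2\beta/(k-1)}$ to the minimax rate, and constrained deep networks attain the resulting rate. The upper bound uses Gaussian inputs in an essential way, so it does not cover non-linear auto-regressions. The estimator uses the values of $k$, $\beta$ and $K$, and we do not address its computation. The exact logarithmic factors, and the exponent for links that are themselves compositions, remain open.

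\appendix
\section*{Appendix}

Section~\ref{sec:lemmas} builds up to Lemma~\ref{l:main}, which compares population and empirical norms uniformly over all filters and links. The three theorems are proved after it.

\section{Proofs in Section 3}

\subsection{Useful lemmas and their proofs}\label{sec:lemmas}

\begin{lemma}\label{l:holder}
Let $Z_1,\dots,Z_m$ be centered, jointly Gaussian vectors whose joint covariance is at most $\tau$ times its block diagonal part. Let $A=\sum_tF_t(Z_t)$ with measurable $0\le F_t\le1$. For $0<\lambda\le1$ and $u>0$, each of the inequalities
\[
\E A\le(1+\lambda)A+2\tau u/\lambda,\qquad A\le(1+\lambda)\E A+2\tau u/\lambda
\]
fails with probability at most $e^{-u}$. The same holds with $A$ replaced by any conditional expectation of $A$.
\end{lemma}

\begin{proof}
Under this covariance condition, \cite[Theorem 1]{CDP} gives $\E\prod_tG_t(Z_t)\le\prod_t(\E G_t(Z_t)^\tau)^{1/\tau}$ for non-negative measurable $G_t$. Take $G_t=e^{\pm\lambda F_t/\tau}$ and use $e^{\pm\lambda F}\le1+(e^{\pm\lambda}-1)F$. This yields
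\[
\E e^{\pm\lambda A/\tau}\le\exp\{(e^{\pm\lambda}-1)\E A/\tau\}.
\]
By Jensen's inequality the bound passes to conditional expectations of $A$. Now apply Markov's inequality, together with $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ and $e^\lambda-1\le\lambda(1+\lambda)$.
\end{proof}

\begin{lemma}\label{l:noise}
Suppose Assumption~\ref{a2} holds and $\E|\X_t|^2\le Cn$. Let $\mathcal H$ be a class of functions bounded by $C$. Let $\mathcal H'\subset\mathcal H$ be finite and such that every $h\in\mathcal H$ has some $h'\in\mathcal H'$ with $|h(x)-h'(x)|\le(1+|x|)/n^2$ on the range of $\X_t$. Then
\[
\E\sup_{h\in\mathcal H}\big(\langle\epsilon,h\rangle_n-\tfrac18\|h\|_n^2\big)\le C(1+\log|\mathcal H'|)/n .
\]
\end{lemma}

\begin{proof}
By successive conditioning, $\exp\{n(\langle\epsilon,h\rangle_n-\frac18\|h\|_n^2)/(4\sigma^2)\}$ has mean at most one. So the expected maximum over $\mathcal H'$ is at most $4\sigma^2\log|\mathcal H'|/n$. Passing from $h$ to $h'$ costs at most $Cn^{-3}\sum_t\E[(1+|\epsilon_t|)(1+|\X_t|)]\le C/n$.
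\end{proof}

Assumption~\ref{a1} is in force for the rest of this subsection. Fix $f^*(x)=g^*(W^*x)$ in $\mathcal M$. For $W\in\mathcal W$, let $\bW$ be the $2k\times d$ matrix obtained by stacking $W$ and $W^*$. To keep covariances non-singular, put $\eta=n^{-1-1/\min(\beta,1)}$ and
\[
v_t=(y_t,y_t^*)=\bW\X_t+\eta\zeta_t\in\R^k\times\R^k,
\]
where the $\zeta_t$ are auxiliary i.i.d.\ standard normal vectors, independent of $U$. Let $\nu$ be the law of $v_t$ and $\widehat\nu$ the empirical measure of $v_1,\dots,v_n$. Both depend on $W$. We identify a set $Q\subset\R^k$ with $Q\times\R^k$.

\begin{lemma}\label{l:move}
For every $W\in\mathcal W$, every cube $Q\subset\R^k$ of side $r$ and $1\le j\le d$, we have $\PP(y_j\in Q\mid y_0)\le Crd/j$.
\end{lemma}

\begin{proof}
View the row space $V$ of $W$ as a subspace of $\ell^2(\mathbb Z)$. Let $\mathsf B$ be the shift by $j$ places that carries the filters defining $y_0$ to those defining $y_j$. Put
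\[
\theta=\max\{\mathrm{dist}(\mathsf Bw,V):w\in V,\ |w|=1\}.
\]
Splitting $\mathsf B^{l-1}w$ into its projection on $V$ and a remainder shows by induction that $\mathrm{dist}(\mathsf B^lw,V)\le l\theta$ for unit vectors $w\in V$. For $l=\lceil d/j\rceil$, the support of $\mathsf B^lw$ is disjoint from that of $V$, so this distance equals one. Hence $\theta\ge j/(2d)$.

Let $w=W^\top a$ attain the maximum, so that $|a|=1$. By \eqref{var}, the conditional law of $a^\top y_j$ given $y_0$ is normal with variance at least $\theta^2/\kappa$. The event $y_j\in Q$ confines $a^\top y_j$ to an interval of length at most $r\sqrt k$.
\end{proof}

Divide the first $md$ time points into $m=\lfloor n/d\rfloor\ge n/(2d)$ blocks of length $d$. Let $Z_b$ list the variables $U_j$ and $\zeta_t$ that enter the $v_t$ of block $b$. Each $U_j$ appears in at most two of the $Z_b$. By \eqref{var}, Lemma~\ref{l:holder} therefore applies to $Z_1,\dots,Z_m$ with $\tau=2\kappa^2$. For a function $\chi$ of one block, write $\E_m\chi=m^{-1}\sum_b\chi(Z_b)$. The next lemma uses random thinning, in the spirit of Maurey's empirical method \cite{Pi}.

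\begin{lemma}\label{l:thin}
Let $\chi_a$, $a\in\mathcal A$, be functions of one block with $0\le\chi_a\le\theta_a$, where $0<\theta_a\le1$ and $|\mathcal A|\le n^C$. With probability at least $1-6e^{-u}$, the following holds for every $J\subset\mathcal A$ such that $\chi_J=\sum_{a\in J}\chi_a\le1$ pointwise. Each of $\E\chi_J$ and $\E_m\chi_J$ is at most four times the other, plus
\[
\frac Cm\Big(u+\log n\sum_{a\in J}\theta_a\Big).
\]
\end{lemma}

\begin{proof}
For $I\subset\mathcal A$, put $F_I=\min(1,\sum_{a\in I}\chi_a/\theta_a)$. Apply Lemma~\ref{l:holder} to every $F_I$, with $\lambda=1$ and with $u+|I|\log|\mathcal A|$ in place of $u$. The total failure probability is at most $2e^{-u}(1+1/|\mathcal A|)^{|\mathcal A|}\le6e^{-u}$.

Given $J$, form a random set $I$ by keeping each $a\in J$ independently with probability $\theta_a$. For $x_a\in[0,1]$ we have $\min(1,\sum x_a)\ge1-\prod(1-x_a)$. So, pointwise,
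\[
\chi_J\ge\E_IF_I\ge1-\prod_{a\in J}(1-\chi_a)\ge1-e^{-\chi_J}\ge\chi_J/2 .
\]
Average the inequalities for $F_I$ over $I$, and use $\E_I|I|=\sum_{a\in J}\theta_a$.
\end{proof}

Fix an amplitude $\delta\in[n^{-1/2},1]$. Partition $[-T,T]^k$ into equal cubes $Q$ of side $r\asymp\delta^{1/\beta}/T$, with a small enough constant. There are at most $\Lambda\delta^{-k/\beta}$ cubes. Rounding Taylor coefficients gives, for each $Q$, a list of at most $n^C$ polynomials of degree less than $\beta$ such that every $g\in\mathcal G_n$ is within $\delta$ of one of them on $Q$. Let $\mathcal P$ be the set of piecewise polynomials $P=(P_Q)$ formed from these lists. Then $\log|\mathcal P|\le\Lambda\delta^{-k/\beta}$. Define
\begin{align*}
A_P&=\{(y,y^*):y\in[-T,T]^k,\ |P(y)-g^*(y^*)|>3\delta\},\\
A_P^+&=\{(y,y^*):y\in[-T,T]^k,\ |P(y)-g^*(y^*)|>C_1\delta\},
\end{align*}
where $C_1$ is fixed in the next proof. These sets do not depend on $W$. Finally, put
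\[
e_\delta=\frac{d\,\delta^{-(k-1)/\beta}+\delta^{-k/\beta}}{n}.
\]

\begin{lemma}\label{l:fixed}
For each fixed $W\in\mathcal W$ and $u>0$, with probability at least $1-8e^{-u}$,
\[
\nu(A_P^+)\le C\widehat\nu(A_P)+\Lambda e_\delta+Cud/n\qquad\text{for all }P\in\mathcal P .
\]
\end{lemma}

\begin{proof}
For a set $E\subset\R^{2k}$, let $N_E$ be the fraction of times in a block at which $v_t\in E$. Then $\E N_E=\nu(E)$, and the measure $\bar\nu(E)=\E_mN_E$ satisfies $\bar\nu\le2\widehat\nu$. We write $\mathrm{err}$ for any quantity bounded by $\Lambda e_\delta+Cud/n$.

(I) \emph{Long visits are rare.} Put $\theta_Q=\min(1,m\nu(Q)/\log^2n)$ and $O=\sum_Q(N_Q-\theta_Q)_+$, so that $0\le O\le1$. Lemma~\ref{l:move} gives $\E N_Q^2\le\nu(Q)(1/d+Cr\log n)$. Hence
\[
\E O\le\sum_{Q:\,\theta_Q<1}\frac{\E N_Q^2}{\theta_Q}\le\Lambda\delta^{-k/\beta}\,\frac{1/d+r}{m}\le\Lambda e_\delta .
\]
By Lemma~\ref{l:holder}, $\E_mO\le\mathrm{err}$ outside an event of probability $e^{-u}$.

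(II) \emph{Good polynomials.} For a polynomial $p$ in the list of $Q$, let
\[
E(Q,p)=\{(y,y^*):y\in Q,\ |p(y)-g^*(y^*)|>3\delta\}.
\]
Call $p$ good if $\nu(E(Q,p))\le\nu(Q)/4$. Two good polynomials differ by at most $6\delta$ on a subset of $Q$ that carries half of $\nu(Q)$. The covariance of $y_t$ has eigenvalues in $[\kappa^{-1},\kappa+1]$ and $rT\le1$, so the density of $y_t$ varies by a bounded factor on $Q$. That subset therefore fills a fixed fraction of the volume of $Q$.

The Remez inequality \cite{BG} bounds the supremum of a polynomial on a cube by a constant times its supremum on such a subset. The constant depends only on the degree, the dimension and the fraction. So any two good polynomials differ by at most $C_0\delta$ on all of $Q$.

Choose a good polynomial $p_Q$ in every cube that has one, and let $B$ be the union over these cubes of
\[
\{(y,y^*):y\in Q,\ |p_Q(y)-g^*(y^*)|>(C_0+3)\delta\}.
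\]
This is one deterministic set. By Lemma~\ref{l:holder}, $\nu(B)\le2\bar\nu(B)+\mathrm{err}$ outside an event of probability $e^{-u}$. For $P\in\mathcal P$, let $G$ be the union of the cubes on which $P_Q$ is not good. With $C_1=2C_0+3$, the triangle inequality gives
\begin{equation}\label{incl}
A_P^+\subset B\cup G,\qquad B\subset A_P\cup G .
\end{equation}

(III) \emph{The remaining cubes.} Apply Lemma~\ref{l:thin} to the functions $\min(N_E,\theta_Q)$, where $Q$ is any cube and $E$ is either $Q$ or some $E(Q,p)$. Suppose $J$ picks one such set from each cube of $G$, and let $E_J$ be their union. Then
\[
N_{E_J}-O\le\chi_J\le N_{E_J}\le1,\qquad
\frac{\log n}{m}\sum_{Q\subset G}\theta_Q\le\frac{\nu(G)}{\log n}.
\]
Picking the sets $E(Q,P_Q)$ gives
\[
\tfrac14\nu(G)\le\nu(A_P\cap G)\le4\bar\nu(A_P)+C\nu(G)/\log n+\mathrm{err},
\]
and so $\nu(G)\le32\bar\nu(A_P)+\mathrm{err}$. Picking the cubes themselves gives $\bar\nu(G)\le5\nu(G)+\mathrm{err}$. By \eqref{incl},
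\[
\nu(A_P^+)\le\nu(B)+\nu(G)\le2\bar\nu(A_P)+2\bar\nu(G)+\nu(G)+\mathrm{err}\le C\widehat\nu(A_P)+\mathrm{err}.\qedhere
\]
\end{proof}

A union bound over $W$ in Lemma~\ref{l:fixed} would require $u$ of order at least $d$ and would leave an error $d^2/n$. We avoid this by working in the frequency domain.

For $i=1,\dots,d$, let $I_i=\{\omega:\pi(i-1)/d\le|\omega|<\pi i/d\}$. Restricting the spectral representation of $U$ to these cells writes it as a sum of independent stationary Gaussian processes $U^i$ with spectral densities $\gamma\mathbf 1_{I_i}$. For $S\subset\{1,\dots,d\}$, let $U^S=(U^i)_{i\in S}$, and let $\X_t^S$ be the window of $\sum_{i\in S}U^i$. Define
\[
\Sigma_i=\mathrm{Cov}(\bW\X_t^{\{i\}}),\qquad
\Gamma_S=\eta^2I+\sum_{i\notin S}\Sigma_i,\qquad
\nu_S=\frac1n\sum_{t=1}^nN(\bW\X_t^S,\Gamma_S).
\]
Then $\nu_S=\E[\widehat\nu\mid U^S]$ and $\nu_\emptyset=\nu$. We call $S$ \emph{$a$-flat for $W$} if $\Sigma_i\preceq\Gamma_S/a$ for every $i\notin S$. Part (a) below is a form of the classical time--bandwidth dimension count \cite{LP}.

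\begin{lemma}\label{l:freq}
\begin{itemize}
\item[(a)] For every $S$ there is a deterministic partition of $\mathcal W$ into at most $\exp\{\Lambda(|S|+1)\}$ classes with the following property. On an event $\Omega_n$ of probability at least $1-1/n$, common to all $S$, the measures $\nu_S$ of two matrices in the same class are within $1/n$ in total variation.
\item[(b)] For every $W$ and $a\ge1$, any set of cells can be made $a$-flat by adding at most $Ca\log n$ cells.
\item[(c)] Fix $W$, sets $S'\subset S$, a Borel set $A\subset\R^{2k}$ and $1\le a\le d$. If $S'$ is $a$-flat for $W$, then with probability at least $1-e^{-u}$,
\[
\nu_{S'}(A)\le\Big(1+\frac1{\log n}\Big)\nu_S(A)+\Lambda\,\frac{du}{an}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathbf e(\omega)=(e^{-\mathrm ij\omega})_{j=1}^d$ and $b=\lceil\log n\rceil$. On the positive half of $I_i$, expand $\mathbf e$ about the midpoint. It differs from its Taylor polynomial $\mathbf e_i$ of degree $b-1$ by at most $\xi=\sqrt d\,(\pi/2)^b/b!$ in norm. This number tends to zero faster than any power of $n$. The negative half of $I_i$ is handled by complex conjugation.

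(a) Let $E_i\subset\R^d$ be spanned by the real and imaginary parts of the coefficients of $\mathbf e_i$, so that $\dim E_i\le2b$. The spectral representation gives
\[
\E\,\mathrm{dist}(\X_t^{\{i\}},E_i)^2\le\kappa\xi^2,\qquad \E|\X_t^{\{i\}}|^2\le\kappa .
\]
Let $\Omega_n$ be the event that $\mathrm{dist}(\X_t^{\{i\}},E_i)\le\sqrt\xi$ and $|\X_t^{\{i\}}|\le n^2$ for all $i\le d$ and $t\le n$. Markov's inequality gives $\PP(\Omega_n)\ge1-1/n$.

Classify $W$ by rounding, to precision $n^{-C}$, the entries of $\Gamma_S$ and those of the restriction of $\bW$ to $\sum_{i\in S}E_i$ in an orthonormal basis. These are $O(b|S|+1)$ bounded numbers, which gives the stated number of classes. By Pinsker's inequality, two normal laws on $\R^{2k}$ with means $\mu,\mu'$ and covariances $\Gamma,\Gamma'\succeq\eta^2I$ are within $C(|\mu-\mu'|/\eta+\|\Gamma-\Gamma'\|_{\rm op}/\eta^2)$ in total variation. Since $\eta$ is a fixed power of $n$, the claim follows on $\Omega_n$ when the rounding is fine enough.

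(b) While some $i\notin S$ violates flatness, add it to $S$. The eigenvalues of $\Gamma_S^{-1/2}\Sigma_i\Gamma_S^{-1/2}$ lie in $[0,1)$, and one of them exceeds $1/a$. So each addition multiplies $\det\Gamma_S$ by at most $1-1/a$. This determinant always lies between $\eta^{4k}$ and $(2\kappa+1)^{2k}$, which bounds the number of additions.

(c) Expansion in Legendre polynomials shows that $\sup|p|^2\le b^2\,\mathrm{avg}\,|p|^2$ on any interval when $p$ has degree less than $b$. Apply this to $z^\top\bW\mathbf e_i$ for $z\in\R^{2k}$. Since $z^\top\Sigma_iz\ge(\kappa d)^{-1}\mathrm{avg}_{I_i}|z^\top\bW\mathbf e|^2$, we obtain
\[
\gamma(\omega)|z^\top\bW\mathbf e(\omega)|^2\le Cb^2d\,z^\top\Sigma_iz+Cb^2\xi^2|z|^2,\qquad\omega\in I_i .
\]
For $i\notin S'$, the right side is at most $\Lambda(d/a)\,z^\top\Gamma_{S'}z$.

Now consider the stationary Gaussian sequence $Z_t'=\bW\X_t^{S\setminus S'}+\Gamma_S^{1/2}\zeta_t$. It is independent of $U^{S'}$ and has marginal covariance $\Gamma_{S'}$. A positive semidefinite Hermitian matrix is at most twice its real part, and $\Gamma_S\preceq\Gamma_{S'}$. Therefore the spectral density matrix of $(Z'_t)$ is at most $\Lambda(d/a)\Gamma_{S'}$, and Lemma~\ref{l:holder} applies to $Z_1',\dots,Z_n'$ with $\tau=\Lambda d/a$.

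Use that lemma conditionally on $U^{S'}$, with $F_t(z)=\mathbf 1\{\bW\X_t^{S'}+z\in A\}$ and $\lambda=1/\log n$. The sum $\sum_tF_t(Z'_t)$ has conditional mean $n\nu_{S'}(A)$ given $U^{S'}$, and conditional mean $n\nu_S(A)$ given $U^S$. This proves (c).
\end{proof}

\begin{lemma}\label{l:main}
With probability at least $1-C/n$, all functions $f(x)=g(Wx)$ with $W\in\mathcal W$ and $g\in\mathcal G_n$ satisfy
\[
\|f-f^*\|^2\le C\|f-f^*\|_n^2+\Lambda\Big\{\frac dn+\Big(\frac dn\Big)^{\frac{2\beta}{k-1}}+n^{-\frac{2\beta}k}\Big\}.
\]
\end{lemma}

\begin{proof}
Fix $\delta$ as above. Let $j_0\le j_1$ be the least integers with $2^{j_0}\ge\min(d,\delta^{-1/\beta})$ and $2^{j_1}\ge d$. By Lemma~\ref{l:freq}(b), every $W$ has a chain
\[
S_{j_0}\subset\dots\subset S_{j_1}=\{1,\dots,d\}
\]
in which $S_j$ is $2^j$-flat for $W$ and $|S_j|\le C2^j\log n$.

(I) \emph{Moving along the chain.} Let $j_0\le j<j_1$, so that $\delta^{-1/\beta}\le2^j<d$. Consider all pairs $S'\subset S$ with $|S|\le C2^{j+1}\log n$. For each pair, take the common refinement of the partitions for $S'$ and $S$ in Lemma~\ref{l:freq}(a). From every class that contains a matrix for which $S'$ is $2^j$-flat, select one such matrix.

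The number of choices of a pair, a selected matrix and $P\in\mathcal P$ has logarithm at most $\Lambda(2^j+\delta^{-k/\beta})$. Apply Lemma~\ref{l:freq}(c) to all of them, with $a=2^j$ and $u$ of this order. On $\Omega_n$, outside a further event of probability $n^{-2}$, we obtain for all $W$ and $P$
\[
\nu_{S_j}(A_P)\le\Big(1+\frac1{\log n}\Big)\nu_{S_{j+1}}(A_P)+\Lambda\frac dn\big(1+2^{-j}\delta^{-k/\beta}\big).
\]
The last term is at most $\Lambda e_\delta$, and there are $O(\log n)$ steps. Hence
\begin{equation}\label{chain}
\nu_{S_{j_0}}(A_P)\le C\nu_{S_{j_1}}(A_P)+\Lambda e_\delta .
\end{equation}

(II) \emph{The end of the chain.} Fix $W$. With the constants of Lemma~\ref{l:fixed}, define for a probability measure $\mu$
\[
\Phi(\mu)=\max_{P\in\mathcal P}\{\nu(A_P^+)-C\mu(A_P)-\Lambda e_\delta\}.
\]
Integrating the tail bound of that lemma gives $\E\exp\{cn\Phi(\widehat\nu)/d\}\le9$. The function $\Phi$ is convex, so by Jensen's inequality the same bound holds for $\Phi(\nu_S)$, for every fixed $S$. Thus $\Phi(\nu_S)\le Cud/n$ outside an event of probability $9e^{-u}$.

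Take a union bound over all $S$ with $|S|\le C2^{j_0}\log n$, and over one matrix from each class of the common refinement of the partitions for $\emptyset$ and $S$. This requires only $u=\Lambda\delta^{-1/\beta}$. Since $k\ge2$, we then have $ud/n\le\Lambda e_\delta$. So on $\Omega_n$, outside an event of probability $n^{-2}$,
\begin{equation}\label{end}
\nu(A_P^+)\le C\nu_{S_{j_0}}(A_P)+\Lambda e_\delta\qquad\text{for all }W\text{ and }P.
\end{equation}

(III) \emph{Returning to $f$.} Given $g$, choose $P\in\mathcal P$ within $\delta$ of $g$ on $[-T,T]^k$. If $|\zeta_t|\le n$, the perturbation $\eta\zeta_t$ changes $g(y)-g^*(y^*)$ by at most $C/n\le\delta$. The events $|\zeta_t|>n$ and $y_t\notin[-T,T]^k$ each have probability at most $1/n$. Write $\PP_n$ for the empirical measure of the windows. Since $\nu_{S_{j_1}}=n^{-1}\sum_tN(\bW\X_t,\eta^2I)$, we get
\begin{align*}
\nu_{S_{j_1}}(A_P)&\le\PP_n(|f-f^*|>\delta)+1/n,\\
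\PP(|f-f^*|>(C_1+2)\delta)&\le\nu(A_P^+)+2/n .
\end{align*}
Together with \eqref{chain} and \eqref{end}, and because the left side below is at most one,
\begin{equation}\label{level}
\PP(|f-f^*|>(C_1+2)\delta)\le C\,\PP_n(|f-f^*|>\delta)+\Lambda\min(1,e_\delta).
\end{equation}

(IV) \emph{Summing over amplitudes.} With probability at least $1-C/n$, inequality \eqref{level} holds for all $f$ and all $\delta=2^{-l}\in[n^{-1/2},1]$. For $|x|\le K+K'$, sums over these $\delta$ satisfy
\[
x^2\le\frac Cn+C\sum_\delta\delta^2\,\mathbf 1\{|x|>(C_1+2)\delta\},\qquad
\sum_\delta\delta^2\,\mathbf 1\{|x|>\delta\}\le2x^2 .
\]
Multiply \eqref{level} by $\delta^2$ and sum. For $a,p>0$ and $\delta\le1$, we have $\delta^2\min(1,a\delta^{-p})\le a+a^{2/p}$. This is clear for $p\le2$, and for $p>2$ it follows from $\min(1,x)\le x^{2/p}$. Applying it to the two terms of $e_\delta$ completes the proof.
\end{proof}

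\subsection{Proof of Theorem \ref{th1}}

Fix $f^*(x)=g^*(W^*x)$ in $\mathcal M$. Take $g\in\mathcal G_n$ equal to $g^*$ on $[-T/2,T/2]^k$. After rescaling $[-T,T]^k$ to the unit cube, $g$ has H\"older norm at most $CT^\beta$, and it vanishes on the boundary. So (N1) gives a network $h$ with $\|h\circ\mathrm{cl}-g\|_\infty\le CT^\beta N^{-\beta/k}\le\rho_n$. The function $f^\circ(x)=h(\mathrm{cl}(W^*x))$ belongs to $\mathcal N_n$, and
\[
\|f^\circ-f^*\|^2\le2\rho_n^2+C/n\le\Lambda\phi_n .
\]

Let $D$ be the empirical risk of $\widehat f_n$ minus its infimum over $\mathcal N_n$, so that $\E D=\Delta_n$. Comparing $\widehat f_n$ with $f^\circ$ gives
\[
\|\widehat f_n-f_0\|_n^2\le\|f^\circ-f_0\|_n^2+2\langle\epsilon,\widehat f_n-f^\circ\rangle_n+D .
\]
By the triangle inequality,
\[
\tfrac12\|\widehat f_n-f^\circ\|_n^2\le4\|f^\circ-f_0\|_n^2+2D+4\big(\langle\epsilon,\widehat f_n-f^\circ\rangle_n-\tfrac18\|\widehat f_n-f^\circ\|_n^2\big).
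\]
Cover the networks $h$ using (N2), and cover $\mathcal W$ to precision $c/(Vn^2)$, where $\log V\le C\log^2n$. This shows that Lemma~\ref{l:noise} applies to the bounded class $\mathcal N_n-f^\circ$ with $\log|\mathcal H'|\le\Lambda(N+d)$. Taking expectations,
\begin{equation}\label{insample}
\E\|\widehat f_n-f^*\|_n^2\le C\|f^*-f_0\|^2+C\Delta_n+\Lambda(\phi_n+d/n).
\end{equation}

By the definition of $\mathcal N_n$, the estimator is uniformly within $\rho_n$ of a function covered by Lemma~\ref{l:main}. It is also bounded, so the exceptional event of that lemma contributes at most $C/n$. Therefore
\[
\E\|\widehat f_n-f^*\|^2\le C\,\E\|\widehat f_n-f^*\|_n^2+\Lambda\psi_{n,d}.
\]
Combine this with \eqref{insample} and the triangle inequality, and take the infimum over $f^*$. \qed

\subsection{Proof of Theorem \ref{th2}}\label{sec:lower}

It suffices to obtain each of the three terms of $\psi_{n,d}$ separately.

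(I) \emph{The overlap term.} Let $W$ have the orthonormal rows
\[
w_a(j)=\sqrt{\tfrac2{d+1}}\,\sin\frac{\pi aj}{d+1},\qquad a=1,\dots,k,\quad j=1,\dots,d .
\]
Extended by zero, $w_a$ differs from its shift by one place by $2\sin(\pi a/(2d+2))\le\pi k/d$ in norm. By \eqref{var}, the polygonal path through $W\X_1,\dots,W\X_n$ has expected length at most $Cn/d$.

Split $[0,1]^k$ into $r^{-k}$ cubes of side $r$. A path of length $\ell$ meets at most $3^k(1+\ell/r)$ of them. So the expected number of cubes that contain some $W\X_t$ is at most $C_2n/(dr)$. Choose $1/r=\lceil(2C_2n/d)^{1/(k-1)}\rceil$. Then at least half of the cubes are empty on average.

Let $\varphi\ne0$ be a smooth function supported in $(0,1)^k$, and let $y_Q$ be the lower corner of the cube $Q$. For independent uniform signs $\theta_Q$, put
\[
g_\theta(y)=c\,r^\beta\sum_Q\theta_Q\,\varphi\big((y-y_Q)/r\big).
\]
For small $c$, the function $f_0(x)=g_\theta(Wx)$ belongs to $\mathcal M$. Given the data, the sign of an empty cube is still uniform. The density of $W\X_1$ is bounded below on $[0,1]^k$, so each empty cube contributes at least $cr^{2\beta+k}$ to the posterior risk of any estimator. The Bayes risk is thus at least $cr^{2\beta}\ge c(d/n)^{2\beta/(k-1)}$.

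(II) \emph{The term $\phi_n$.} The Kullback--Leibler divergence between the laws of the data under $f$ and $f'$ equals $n\|f-f'\|^2/(2\sigma^2)$. Use the family $g_\theta$ with $1/r=\lceil n^{1/(2\beta+k)}\rceil$. Flipping one sign gives a bounded divergence. Assouad's lemma \cite[Chapter 2]{Ts} yields the lower bound $cr^{2\beta}\ge c\phi_n$.

(III) \emph{The term $d/n$.} We may assume that $d$ exceeds a large constant, since otherwise $d/n\le C\phi_n$. For a unit vector $w$, the function $f_w(x)=c\sin(w^\top x)$ belongs to $\mathcal M$. Its projection onto the linear functions is $c\,a_ww^\top x$, where $a_w=\exp\{-\mathrm{Var}(w^\top\X_1)/2\}\ge e^{-\kappa/2}$. For unit vectors, $|a_ww-a_{w'}w'|^2\ge a_wa_{w'}|w-w'|^2$. With \eqref{var} and the Lipschitz property of the sine, this gives $\|f_w-f_{w'}\|\asymp|w-w'|$.

Take $w=(\sqrt{1-\vartheta^2},\vartheta z)$, where $z$ runs over a $1/2$-separated set of $e^{cd}$ unit vectors in $\R^{d-1}$. The squared distances between the functions $f_w$ are of order $\vartheta^2$, and the divergences are at most $Cn\vartheta^2$. With $\vartheta^2$ a small multiple of $d/n$, Fano's lemma \cite[Chapter 2]{Ts} yields the lower bound $cd/n$. \qed

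\medskip
For independent windows, parts (II) and (III) and inequality \eqref{insample} hold unchanged. Apply Lemma~\ref{l:holder} with $\tau=1$ to the rescaled squares of the functions in the finite class $\mathcal H'$ used for \eqref{insample}. This converts \eqref{insample} into the same bound for the population norm. The minimax rate for independent windows is therefore $\phi_n+d/n$ up to logarithmic factors.

\subsection{Proof of Theorem \ref{th3}}

Put $n'=n+d$ and $q=\min(d,\lfloor n'/(2d)\rfloor)$. Split $[1-2q/n',1]$ into intervals $J_1,\dots,J_q$ of length $2/n'$, and let $\varphi_i$ be the symmetric tent of height one on $J_i$. Call $J_i$ empty if it contains none of the $n'-1$ inputs $U_{1-d},\dots,U_{n-1}$. Define
\[
\widehat f_n(x)=\sum_{i:\ J_i\text{ empty}}\varphi_i\big(\max_jx_j\big).
\]

(I) \emph{This function is a network in the stated class.} The first layer computes the non-negative numbers $x_j+1$. Using $\max(a,b)=(a-b)_++b_+$ for $b\ge0$, a tree of depth $O(\log d)$ with $O(d)$ parameters computes $z=(1+\max_jx_j)/2\in[0,1]$. Each tent has the form
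\[
4n'\big\{\tfrac12(z-z_1)_+-(z-z_2)_++\tfrac12(z-z_3)_+\big\}
\]
with knots in $[0,1]$. The sum of the expressions in braces is non-negative and needs $O(q)$ parameters. The factor $4n'$ is produced by $O(\log n)$ doubling layers and one weight at most one. Identity layers fill the remaining depth. All parameters lie in $[-1,1]$, and $0\le\widehat f_n\le1$.

(II) \emph{The empirical risk.} The maximum of a training window is one of the inputs, so $\widehat f_n(\X_t)=0$ for $t=1,\dots,n$. Hence
\[
\Delta_n=\E\sup_{f\in\mathcal F(L,\mathbf p,s,1)}\big(2\langle\epsilon,f\rangle_n-\|f\|_n^2\big),\qquad\epsilon_t=U_t .
\]
Assumption~\ref{a2} holds by Hoeffding's lemma. The bound (N2) holds on $[-1,1]^d$ up to constants, because the affine change of variables takes one extra layer and multiplies the sparsity by a constant. Lemma~\ref{l:noise} now gives $\Delta_n\le CsL\log n/n\le Cd\log^3n/n$.

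(III) \emph{The prediction error.} Each $J_i$ is empty with probability $(1-1/n')^{n'-1}\ge1/e$. On $J_1\cup\dots\cup J_q$, the maximum of an independent window has density at least $(d/2)(1-1/(2d))^{d-1}\ge d/4$. Since $\int\varphi_i^2=2/(3n')$,
\[
R(\widehat f_n,f_0)\ge\frac{qd}{6e\,n'}\ge c\min\Big(1,\frac{d^2}n\Big).
\]
This completes the proof. \qed

\end{document}
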